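\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rE}{\mathcal{E}}
\newcommand{\rF}{\mathcal{F}}
\newcommand{\rR}{\mathcal{R}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Dimension dependence of consensus-based optimization:\\ a single swarm against a multiplayer game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} Consensus-based optimization (CBO) can minimize a function of $D$ variables with one swarm in $\RR^D$, or as a game in which each coordinate is a player with its own swarm. We prove that the two time-discrete algorithms depend on $D$ very differently. Let $\lambda,\sigma,h$ be the drift, noise and step size. Suppose that the game satisfies growth bounds and a Lyapunov condition for best responses, uniformly in $D$, that $\sigma^2<2\lambda$, and that $h$ is small. From a positive initial density, the multiplayer algorithm then reaches any fixed mean-square accuracy per coordinate with numbers of steps and of particles per player that do not depend on $D$. It uses $O(D)$ function evaluations.

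Consider instead a single swarm with independent initial coordinates, centered at a distance of order one from the minimizer in each coordinate. For objectives of quadratic growth it needs $e^{\Omega(D)}$ particles on any bounded time horizon, at every temperature. If $\sigma^2<\lambda(1-\lambda h)$ and the consensus point is the best particle, then for every objective, $N$ particles and $T$ steps can suffice only if $\log N\log T=\Omega(D)$. This costs $e^{\Omega(\sqrt D)}$ evaluations. Under the same noise condition and a moment assumption, we prove for arbitrary weights a polynomial lower bound whose exponent grows like $\lambda/\sigma^2$. All results apply to a non-separable Rastrigin function.

\section{Introduction}

\subsection{CBO for multiplayer games and for a single objective}

Consensus-based optimization \cite{PTTM,CCTT} is a derivative-free method in which particles drift towards a weighted average that favors low cost. Its anisotropic version was designed for problems with many variables \cite{CJLZ}. Chenchene, Huang and Qiu \cite{CHQ} adapted it to games, and Huang and Warnett \cite{HW} proved well-posedness and a quantitative mean-field limit for the resulting stochastic differential equation. Since we wish to count function evaluations, we study its Euler--Maruyama scheme, which is the algorithm run in \cite{CHQ}.

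There are $M$ players. Player $m\in[M]:=\{1,\dots,M\}$ chooses $x_m\in\RR^d$ and pays a continuous cost $\rE_m(x_m;x_{-m})$, where $x_{-m}$ lists the other strategies. We put $D:=Md$. Each player has $N$ particles $X_n^{m,i}$, with empirical measure $\rho_n^m$ and average $\bM_n^m$. For $\alpha\in(0,\infty)$, the weighted swarm and the consensus point are
\begin{align*}
\gamma_n^m(dx):=\frac{e^{-\alpha\rE_m(x;\bM_n^{-m})}\rho_n^m(dx)}{\int e^{-\alpha\rE_m(x';\bM_n^{-m})}\rho_n^m(dx')},\qquad c_n^m:=\int x\,\gamma_n^m(dx).
\end{align*}
For $\alpha=\infty$, the measure $\gamma_n^m$ is the Dirac mass at the best particle, with ties broken by index. The particles move by
\begin{align}\label{eq:cbo}\tag{CBO}
X_{n+1}^{m,i}=X_n^{m,i}-\lambda h\,(X_n^{m,i}-c_n^m)+\sigma\sqrt h\,\diag(X_n^{m,i}-c_n^m)\,\xi_n^{m,i},
\end{align}
where $\lambda,\sigma,h>0$, $\lambda h<1$, and the $\xi_n^{m,i}$ are independent standard Gaussian vectors. Computing $c_T=(c_T^1,\dots,c_T^M)$ takes $(T+1)MN$ evaluations.

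An objective $f:\RR^D\to\RR$ can be given to \eqref{eq:cbo} in two extreme ways.
\begin{itemize}
\item The \emph{single swarm} has $M=1$, $d=D$ and $\rE_1=f$. This is the usual anisotropic CBO. We then drop the index $m$.
\item The \emph{coordinate game} has $M=D$, $d=1$ and $\rE_m=f$ for all $m$.
\end{itemize}

\subsection{Motivation}

The mean-field limit of anisotropic CBO converges at a rate that does not involve the dimension \cite{CJLZ,FKR1}. It is much less clear how many particles are needed to see this rate. Mean-field estimates \cite{FKR2,GHV,HW} and convergence theorems for the discrete scheme \cite{BRV1} give sufficient particle numbers, and these can be very large. The bound in \cite{Proxi}, for instance, is doubly exponential in the dimension. The constant in \cite{GHKV} has no explicit dimension dependence, but it contains $e^{\alpha(\sup f-\inf f)}$, which is exponential in $D$ for a sum of $D$ comparable terms.

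Bonandin, Riedl and Veneruso \cite{BRV2} study how anisotropic CBO exploits low-dimensional structure in the objective. Fiedler and Roith \cite{FR} point out that the factorization of the dynamics for separable objectives is exact only in the mean-field limit. They observe numerically that solving the one-dimensional problems separately tends to be cheaper. For games, the convergence theorem of \cite{CHQ} concerns the mean-field law and requires best responses with Lipschitz constant of order $M^{-1/2}$. The dependence on $d$ and $M$ is not tracked in \cite{HW}.

These upper bounds leave two questions. Is the dependence on the dimension a feature of the algorithm, or only of the proofs? Can it be avoided when the objective is not separable? We prove lower bounds for the single swarm which hold even for $f(x)=|x-x^*|^2$. We also show that the coordinate game avoids them on a class of coupled non-convex problems.

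Several ideas come from neighboring fields. Giving groups of variables to different populations is the principle of cooperative coevolution \cite{PDJ,BE}. In particle filtering, the degeneracy of weights in high dimension and its cure by localization are the subject of \cite{BBL,RvH}. Stagnation of individual coordinates has been described for particle swarm optimization \cite{RSW}. Counting the possible outcomes of selection is a classical way to obtain bounds of the type $T\log N\gtrsim D$ for evolutionary algorithms \cite{TG}. We combine such a count with the contraction of the swarm, studied for discrete CBO in \cite{KHJK}, and this replaces $T$ by $\log T$.

\subsection{Main Results}

Throughout, all coordinates of all initial particles are independent, with a common law $\varrho$ on $\RR$ of mean zero, variance $v$ and finite fourth moment. The target is a deterministic point $x^*\in[-1,1]^D$.

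We begin with games. Let $J_{mj}\ge0$ satisfy $\sum_{j\ne m}J_{mj}\le1$. Define a local size of the opponents' strategies, and the regret, by
\begin{align*}
\ell_m(y):=1+\sum_{j\ne m}J_{mj}|y_j|,\qquad \rR_m(x;y):=\rE_m(x;y)-\inf_{x'}\rE_m(x';y).
\end{align*}
We assume the following, for some $L\ge1$.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} For all $m,x,x',y$, we have $|\rE_m(x;y)-\rE_m(x';y)|\le L\,(|x|+|x'|+\ell_m(y))\,|x-x'|$.
\item\label{A2} For all $m,x,y$, we have $\rE_m(x;y)-\rE_m(0;y)\ge |x|^2/L-L\,\ell_m(y)^2$.
\item\label{A3} There is $V:\RR^D\to\RR$ with $L$-Lipschitz gradient and $|y-x^*|^2/L\le V(y)\le L|y-x^*|^2$ such that, for all $x,y\in\RR^D$,
\begin{align*}
(x-y)\cdot\nabla V(y)+\frac{|x-x^*|^2+|y-x^*|^2}{L}\le\sum_{m=1}^M\rR_m(x_m;y_{-m}).
\end{align*}
\end{enumerate}
The first two conditions are versions of the assumptions of \cite{HW} that scale correctly with $M$. The third says that $V$ decreases when the players move towards approximate best responses. Taking $y=x^*$ shows that $x^*$ is a Nash equilibrium. By Lemma \ref{lem:examples}, \ref{A3} covers weakly coupled costs with arbitrarily many local minima, and also every smooth strongly convex common cost.

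\begin{theorem}[Convergence uniformly in the number of players]\label{thm:game}
Assume \ref{A1}--\ref{A3}, $\sigma^2<2\lambda-\lambda^2h$ and $4L^2\lambda h\le1$. Let $\varrho$ have a positive continuous density. For every $\varepsilon\in(0,\frac12)$ there are $N_0$, $\alpha_0$ and $T=O(\log(1/\varepsilon))$, depending only on $\varepsilon,d,L,\lambda,\sigma,h,\varrho$, such that for all $M$, all $N\ge N_0$ and all $\alpha\in[\alpha_0,\infty]$,
\begin{align*}
\EE\Big[|c_T-x^*|^2+\frac1N\sum_{i=1}^N\sum_{m=1}^M|X_T^{m,i}-x_m^*|^2\Big]\le\varepsilon D.
\end{align*}
If $J=0$, or if the density is bounded below by a multiple of a power of $1+|x|$, then $N_0$ is polynomial in $1/\varepsilon$ and $\alpha_0=O(\varepsilon^{-1}\log(1/\varepsilon))$.
\end{theorem}

The choice $J=0$ still allows interaction, as Corollary \ref{cor:sep} shows. We now turn to the single swarm. Our long-time results require
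\begin{align}\label{eq:S}\tag{S}
\sigma^2<\lambda(1-\lambda h).
\end{align}

\begin{theorem}[Single swarm at zero temperature]\label{thm:zero}
Let $M=1$, $\alpha=\infty$, and assume \eqref{eq:S}. For every $\varepsilon\in(0,1)$ there is $\kappa>0$, depending only on $\varepsilon,\lambda,\sigma,h,v$, with the following property. If $N,T\ge2$ and
\begin{align*}
\log N\cdot\log T\le\kappa D,
\end{align*}
then for every objective $f$, with probability at least $1-\varepsilon$,
\begin{align*}
\min_{n\le T}\ \min_{i\in[N]}|X_n^i-x^*|^2\ge|x^*|^2-\varepsilon D.
\end{align*}
\end{theorem}

Thus no particle comes appreciably closer to $x^*$ than the center of the initial distribution. The next theorem holds at every temperature. To read it, note that $|Z-x^*|\le|x^*|/2$ forces $x^*\cdot Z\ge|x^*|^2/2$.

\begin{theorem}[Single swarm on a given horizon]\label{thm:horizon}
Let $M=1$, $\alpha\in(0,\infty]$, $T\ge1$ and $Z\in\{c_T,\bM_T\}$.
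\begin{enumerate}[label=(\roman*)]
\item If $|x|^2/L-LD\le f(x)-f(0)\le L(|x|^2+D)$ for all $x$, then
\begin{align*}
\EE|x^*\cdot Z|\le Ce^{ChT}\sqrt{D\log(2N)},\qquad C=C(L,\lambda,\sigma,v).
\end{align*}
\item If \eqref{eq:S} holds and $f(x)-|x-x^*|^2$ has oscillation at most $\omega D$ on $\RR^D$, then
\begin{align*}
\EE|x^*\cdot Z|\le C\sqrt{T(1+\omega T)\,D\log(2N)},\qquad C=C(\lambda,\sigma,h,v).
\end{align*}
\end{enumerate}
\end{theorem}

Finally we allow any rule for the weights, including adaptive temperatures. Let $\mathcal K_n$ be the convex hull of the particles at step $n$, and put
\begin{align*}
q_*:=1+\frac{2\lambda-\lambda^2h}{\sigma^2}.
\end{align*}
Condition \eqref{eq:S} implies $q_*>3$.

\begin{theorem}[Single swarm with arbitrary weights]\label{thm:any}
Let $M=1$, assume \eqref{eq:S}, and let $(c_n)$ be any adapted process with $c_n\in\mathcal K_n$.
\begin{enumerate}[label=(\roman*)]
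\item Let $\varrho$ have a finite moment of order $2q_*$, and let $0<\beta<q_*/2$. There are $C,\delta>0$ such that, if $N\le D^\beta$, then with probability at least $1-CD^{-\delta}$,
\begin{align*}
\dist(x^*,\mathcal K_n)^2\ge|x^*|^2-CD^{1-\delta}\qquad\text{for all }n\le\exp(D^\delta).
\end{align*}
\item Let $\varrho$ be Gaussian, and replace $\diag(X_n^i-c_n)$ by the isotropic coefficient $D^{-1/2}|X_n^i-c_n|$. Then, for all $N$,
\begin{align*}
\EE\Big[\sup_{n\ge0}\big(|x^*|-\dist(x^*,\mathcal K_n)\big)^+\Big]\le C\sqrt{\log(2N)}.
\end{align*}
\end{enumerate}
The constants depend only on $\lambda,\sigma,h,\varrho$ and $\beta$.
\end{theorem}

All four theorems apply to one problem. For $D\ge3$, $A\ge0$ and $0\le B<\frac13$, let
\begin{align}\label{eq:ras}
f(x)=\sum_{k=1}^D\Big[(x_k-1)^2+A\big(1-\cos2\pi x_k\big)+B\big(1-\cos(x_k-x_{k+1})\big)\Big],\qquad x_{D+1}:=x_1.
\end{align}
Its minimizer is $x^*=(1,\dots,1)$. Call a run with $N,T\ge2$ \emph{successful} if $\PP(|c_T-x^*|^2\le D/4)\ge\frac12$.

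\begin{corollary}[Separation]\label{cor:sep}
Let $f$ be given by \eqref{eq:ras}, let $\varrho$ be standard Gaussian, and fix $\sigma^2<\lambda$ and a sufficiently small $h$. There are $\kappa,\alpha_0>0$ such that the following holds for all large $D$.
\begin{enumerate}[label=(\roman*)]
\item For every $\alpha\in[\alpha_0,\infty]$, the coordinate game succeeds with $N$ and $T$ independent of $D$, hence with $O(D)$ evaluations.
\item For $\alpha=\infty$, a successful single swarm has $NT\ge e^{\kappa\sqrt D}$.
\item For every $\alpha$, a successful single swarm has $N\ge e^{\kappa D/T^2}$. It also has $NT\ge D^{\beta'}$ for any fixed $\beta'<(q_*+1)/2$, and in particular $NT\ge D^2$.
\item With the isotropic noise of Theorem \ref{thm:any}(ii), a successful single swarm has $N\ge e^{\kappa D}$, whatever $\alpha$ and $T$ are.
\end{enumerate}
\end{corollary}

\begin{remark}
Theorem \ref{thm:horizon}(i) is uniform in $h$ and passes to continuous time. It implies that the constant in the mean-field estimate \cite[Theorem 1.3]{HW} must grow exponentially in $d$, already for quadratic costs and fixed $\alpha$. See Remark \ref{rem:mf}.
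\end{remark}

\begin{remark}
For anisotropic noise and finite $\alpha$, our bound on the total cost $NT$ is only polynomial. We do not know whether a tuned temperature can achieve polynomial cost. Beyond Theorem \ref{thm:horizon}(i), we prove no lower bound when \eqref{eq:S} fails. The exponent of $1/\varepsilon$ in Theorem \ref{thm:game} is large, and we have not optimized it.
\end{remark}

\subsection{Notation}

We write $\ip{\mu}{g}=\int g\,d\mu$. The filtration $\rF_n$ is generated by the initial data and the noise of steps $0,\dots,n-1$, and $\EE_n=\EE[\,\cdot\mid\rF_n]$. A second subscript $k$ denotes a coordinate. The constant $C$ may change from line to line and never depends on $M,N,T,\alpha$ or $\varepsilon$. For the single swarm it does not depend on $D$ either. We abbreviate
\begin{align*}
b:=1-\lambda h,\qquad s:=\sigma\sqrt h,\qquad\vartheta:=b^2+2s^2.
\end{align*}
Condition \eqref{eq:S} reads $s^2<b(1-b)$ and implies $\vartheta<1$. For the inequalities of Chernoff and Hoeffding and for Gaussian concentration, see \cite{BLM}.

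\subsection{Paper structure}

Section \ref{sec:lemmas} collects the lemmas. Sections \ref{sec:game} to \ref{sec:any} prove the four theorems in order, and Section \ref{sec:cor} proves Corollary \ref{cor:sep}.

\section{Necessary Lemmas}\label{sec:lemmas}

The first lemma is used in both directions. The next three serve the upper bound, which follows the pattern of \cite{FKR2}: a lower bound on the mass near a minimizer is combined with the Laplace principle. The last lemma limits what selection can achieve in a single swarm.

\subsection{Bound on weighted costs}

\begin{lemma}\label{lem:gibbs}
Let $\gamma$ be the weighted version of an empirical measure $\rho$, for a cost $g$ and $\alpha\in(0,\infty]$. For every set $E$ with $\rho(E)>0$,
\begin{align*}
\ip\gamma g\le\ip\rho g,\qquad \ip\gamma g\le\sup_Eg+\frac1\alpha\log\frac1{\rho(E)}.
\end{align*}
\end{lemma}
\begin{proof}
For finite $\alpha$, the measure $\gamma$ minimizes $\ip\mu g+\alpha^{-1}\mathrm{KL}(\mu|\rho)$ over probability measures. Compare it with $\mu=\rho$ and with $\mu=\rho(\,\cdot\mid E)$. The case $\alpha=\infty$ is immediate.
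\end{proof}

\subsection{Moment estimate for the multiplayer system}

By \ref{A1} and \ref{A2}, best responses to $y$ exist and have norm at most $L\ell_m(y)$. Moreover,
\begin{align}\label{eq:regret}
|x|^2/L-L\ell_m(y)^2\le\rR_m(x;y)\le C\big(|x|^2+\ell_m(y)^2\big).
\end{align}
Put $\ell_n^m:=\ell_m(\bM_n^{-m})$ and $\rR_n^m:=\ip{\gamma_n^m}{\rR_m(\,\cdot\,;\bM_n^{-m})}$.

\begin{lemma}\label{lem:moments}
Under \ref{A1} and \ref{A2}, the variables $|c_n^m|^2$, $(\ell_n^m)^2$ and $\rR_n^m$ have $L^2$-norm at most $C_0^{n+1}$, where $C_0$ does not depend on $m,M,N,\alpha$.
\end{lemma}
\begin{proof}
Let $W_n^m:=\ip{\rho_n^m}{|x|^2}$. Jensen's inequality, Lemma \ref{lem:gibbs} and \eqref{eq:regret} give
\begin{align*}
(\ell_n^m)^2\le2+2\sum_{j\neq m}J_{mj}W_n^j,\qquad |c_n^m|^2+\rR_n^m\le C\big(W_n^m+(\ell_n^m)^2\big).
\end{align*}
We also have $|X_{n+1}^{m,i}|^2\le C(1+|\xi_n^{m,i}|^2)(|X_n^{m,i}|^2+|c_n^m|^2)$. By Minkowski's inequality, $(\EE_n[(W_{n+1}^m)^2])^{1/2}\le C(W_n^m+|c_n^m|^2)$. Hence $1+\max_m\|W_n^m\|_{L^2}$ grows by at most a constant factor per step. It is bounded at $n=0$ because $\varrho$ has a fourth moment.
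\end{proof}

\subsection{Covering estimate}

Fix integers $R,T\ge1$ and a number $r$ with $1/r\in\mathbb N$. Divide $[-R,R]^d$ into closed cubes of side $r$, called cells. Let $a_R\in(0,1]$ be a lower bound for the density of $\varrho^{\otimes d}$ on $[-3R,3R]^d$. The next lemma uses nothing about the other players.

\begin{lemma}\label{lem:cover}
There is $\varpi=\varpi(d,s)\in(0,1]$ with the following property. Put $p:=a_R(\varpi/2)^{T+1}(r/R)^d$, and fix a player $m$. Outside an event of probability at most
\begin{align}\label{eq:cover}
C(T+1)(R/r)^d\,\frac1{Np^2},
\end{align}
every cell has $\rho_n^m$-mass at least $p$, at every step $n\le T$ for which $|c_j^m|\le R$ for all $j<n$.
\end{lemma}
\begin{proof}
Let $E:=[2R,3R]^d$. Suppose that $|c_n^m|\le R$ and $X_n^{m,i}\in E$. Given $\rF_n$, the coordinates of $X_{n+1}^{m,i}$ are independent Gaussians with means in $[-R,3R]$ and standard deviations in $[sR,4sR]$. So their joint density on $[-3R,3R]^d$ is at least $\varpi R^{-d}$, with $\varpi=\varpi(d,s)\le1$.

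Put $p_n:=a_R(\varpi/2)^{n+1}$. Consider the inequalities
\begin{align}\label{eq:induct}
\rho_n^m(E)\ge p_n,\qquad \rho_n^m(E')\ge p_n(r/R)^d\quad\text{for every cell }E'.
\end{align}
At $n=0$, each left side has expectation at least twice the right side. The same is true at step $n+1$, conditionally on $\rF_n$, whenever \eqref{eq:induct} holds at step $n$ and $|c_n^m|\le R$. Each left side is an average of $N$ conditionally independent indicators, and each right side is at least $p$ up to step $T$. By Chebyshev's inequality, each inequality then fails with conditional probability at most $1/(Np^2)$. A union bound over the first failure gives \eqref{eq:cover}.
\end{proof}

\subsection{Two classes of stable games}

\begin{lemma}\label{lem:examples}
Assumption \ref{A3} holds, with $L$ depending only on $a$ and $a'$, in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item There are $a>a'\ge0$ such that, for all $x,y\in\RR^D$,
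\begin{align*}
\sum_m\big[\rE_m(x_m;y_{-m})-\rE_m(x_m^*;y_{-m})\big]\ge a|x-x^*|^2-a'|x-x^*||y-x^*|.
\end{align*}
\item All costs equal one $a$-strongly convex function $f$ with $a'$-Lipschitz gradient and minimizer $x^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
Translate so that $x^*=0$. In case (i) take $V(y)=\frac a2|y|^2$. Then
\begin{align*}
\sum_m\rR_m(x_m;y_{-m})-(x-y)\cdot\nabla V(y)\ge a|x|^2-(a+a')|x||y|+a|y|^2\ge\frac{a-a'}2\big(|x|^2+|y|^2\big).
\end{align*}
In case (ii) take $V=f-\min f$. Strong convexity and a gradient step in block $m$ give
\begin{align*}
f(x_m;y_{-m})&\ge f(y)+(x_m-y_m)\cdot\nabla_mf(y)+\frac a2|x_m-y_m|^2,\\
\min f(\,\cdot\,;y_{-m})&\le f(y)-\frac{|\nabla_mf(y)|^2}{2a'}.
\end{align*}
Subtract, sum over $m$, and use $|\nabla f(y)|\ge a|y|$.
\end{proof}

\subsection{Selection estimate for a single swarm}

Let $M=1$. We add a particle $z_n$ that feels the drift but no noise, and measure positions relative to it:
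\begin{align}\label{eq:z}
z_0:=0,\qquad z_{n+1}:=z_n+\lambda h\,e_n,\qquad e_n:=c_n-z_n,\qquad Y_n^i:=X_n^i-z_n.
\end{align}
Then $e_n$ is a convex combination of the $Y_n^i$, and
\begin{align}\label{eq:Y}
Y_{n+1,k}^i=bY_{n,k}^i+s\,(Y_{n,k}^i-e_{n,k})\,\xi_{n,k}^i.
\end{align}
In particular,
\begin{align}\label{eq:Y2}
\EE_nY_{n+1,k}^i=bY_{n,k}^i,\qquad\EE_n(Y_{n+1,k}^i)^2\le\vartheta(Y_{n,k}^i)^2+2s^2e_{n,k}^2.
\end{align}
It follows that
\begin{align*}
\EE|Y_n^i|^2\le B_n:=\vartheta^nvD+2s^2\sum_{j<n}\vartheta^{n-1-j}\,\EE|e_j|^2.
\end{align*}

After a few steps the particles have no exponential moments in general. We therefore replace $e^x$ by a positive quadratic polynomial, a device taken from robust mean estimation \cite{Cat}.

\begin{lemma}\label{lem:select}
For every random probability vector $(w_i)_{i\in[N]}$,
\begin{align*}
\EE\sum_iw_i|x^*\cdot Y_n^i|\le3\sqrt{\log(2N)}\,\Big(B_n+\EE\sum_iw_i|Y_n^i|^2\Big)^{1/2}.
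\end{align*}
\end{lemma}
\begin{proof}
We may assume that the right side is finite. For $\theta\in\RR$ and $j\le n$, let
\begin{align*}
P_{j,k}(y):=1+\theta b^{n-j}x_k^*y+\theta^2\vartheta^{n-j}y^2.
\end{align*}
Since $\vartheta\ge b^2$ and $|x_k^*|\le1$, we have $P_{j,k}\ge\frac34$. By \eqref{eq:Y2},
\begin{align*}
\EE_jP_{j+1,k}(Y_{j+1,k}^i)\le P_{j,k}(Y_{j,k}^i)+2\theta^2s^2\vartheta^{n-1-j}e_{j,k}^2\le P_{j,k}(Y_{j,k}^i)\exp\big(\tfrac83\theta^2s^2\vartheta^{n-1-j}e_{j,k}^2\big).
\end{align*}
The coordinates of $Y_{j+1}^i$ are independent given $\rF_j$, so we may multiply over $k$ and iterate. With $\Xi:=\frac83s^2\sum_{j<n}\vartheta^{n-1-j}|e_j|^2$ we obtain
\begin{align*}
\EE\Big[e^{-\theta^2\Xi}\prod_kP_{n,k}(Y_{n,k}^i)\Big]\le(1+\theta^2\vartheta^nv)^D.
\end{align*}
Now $\log(1+x+x^2)\ge x-x^2$ for all real $x$. Hence each of the $2N$ variables $\pm\theta\,x^*\cdot Y_n^i-\theta^2|Y_n^i|^2-\theta^2\Xi$ has exponential moment at most $\exp(\theta^2\vartheta^nvD)$. By Jensen's inequality, their maximum has expectation at most $\log(2N)+\theta^2\vartheta^nvD$. For $\theta>0$ this gives
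\begin{align*}
\theta\,\EE\sum_iw_i|x^*\cdot Y_n^i|\le\log(2N)+\theta^2\Big(\tfrac43B_n+\EE\sum_iw_i|Y_n^i|^2\Big).
\end{align*}
It remains to optimize over $\theta$.
\end{proof}

\section{Proof of Theorem \ref{thm:game}}\label{sec:game}

It suffices to obtain the bound $C\varepsilon M$ for all small $\varepsilon$.

\smallskip
\underline{\it Lyapunov inequality.} Put
\begin{align*}
Q_n:=|c_n-x^*|^2+|\bM_n-x^*|^2,\qquad\Sigma_n:=\sum_m\ip{\rho_n^m}{|x-\bM_n^m|^2},\qquad\rR_n:=\sum_m\rR_n^m.
\end{align*}
Integrate \ref{A3}, with $y=\bM_n$, against $\gamma_n^1\otimes\dots\otimes\gamma_n^M$. By Jensen's inequality,
\begin{align*}
(c_n-\bM_n)\cdot\nabla V(\bM_n)\le\rR_n-Q_n/L.
\end{align*}
The increment of $\bM_n$ is $\lambda h(c_n-\bM_n)$ plus a centered term. That term has conditional second moment $s^2(\Sigma_n+|c_n-\bM_n|^2)/N$, and $|c_n-\bM_n|^2\le2Q_n$. Therefore
\begin{align*}
\EE_nV(\bM_{n+1})\le V(\bM_n)+\lambda h\Big(\rR_n-\frac{Q_n}L\Big)+L\lambda^2h^2Q_n+\frac{Ls^2}{2N}(\Sigma_n+2Q_n).
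\end{align*}
Bounding $\Sigma_{n+1}$ by the mean-square distance of the particles from $\EE_n\bM_{n+1}$ gives
\begin{align*}
\EE_n\Sigma_{n+1}\le(b^2+s^2)\Sigma_n+2s^2Q_n.
\end{align*}
Our hypotheses say that $b^2+s^2<1$ and $L\lambda^2h^2\le\lambda h/(4L)$. Let $F_n:=V(\bM_n)+\frac{\lambda h}{8Ls^2}\Sigma_n$. Once $N$ exceeds a constant, there are constants $\kappa_1>0$ and $\kappa_2\in(0,1)$ with
\begin{align}\label{eq:lyap}
\EE_nF_{n+1}\le F_n-\kappa_1(Q_n+\Sigma_n)+\rR_n\le(1-\kappa_2)F_n+\rR_n.
\end{align}
Moreover $\EE F_0\le CM$. We fix $T:=\lceil\kappa_2^{-1}\log(1/\varepsilon)\rceil$.

\smallskip
\underline{\it Regret of one player.} We show that $\EE\rR_n^m\le C\varepsilon$ for each $m$ and all $n\le T$. Since this is an estimate in expectation, no union bound over the players is needed.

Let $\eta:=\varepsilon^2C_0^{-2(T+1)}$. By Lemma \ref{lem:moments} and Markov's inequality, there is an integer $R$, polynomial in $1/\varepsilon$, such that
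\begin{align}\label{eq:box}
|c_n^m|\le R\quad\text{and}\quad L\ell_n^m\le R\qquad\text{for all }n\le T,
\end{align}
except with probability $\eta$. Apply Lemma \ref{lem:cover} with $r:=1/\lceil R/\varepsilon\rceil$. Choose $N_0$ so that \eqref{eq:lyap} holds and \eqref{eq:cover} is at most $\eta$, and let $\alpha_0:=\varepsilon^{-1}\log(1/p)$.

Outside the two exceptional events, a best response to $\bM_n^{-m}$ lies in a cell of mass at least $p$. By \ref{A1}, the regret on this cell is at most $CRr\le C\varepsilon$. Lemma \ref{lem:gibbs} then gives $\rR_n^m\le C\varepsilon$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:moments}, the exceptional events contribute at most $C_0^{T+1}\sqrt{2\eta}\le2\varepsilon$ to $\EE\rR_n^m$.

\smallskip
\underline{\it Conclusion.} Iterating \eqref{eq:lyap} yields $\EE F_T\le C\varepsilon M$. Since $F_{T+1}\ge0$, the first inequality in \eqref{eq:lyap} gives $\EE[Q_T+\Sigma_T]\le C\varepsilon M$. This is the quantity in the theorem.

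\smallskip
\underline{\it Size of the parameters.} The numbers $1/p$ and $N_0$ are polynomial in $1/\varepsilon$ and $1/a_R$. This settles the case of a density with a polynomial lower bound.

If $J=0$, then $\ell_m=1$ and we take $R:=\lceil2L\rceil$ instead, so that $a_R$ is a constant. Outside the exceptional event of Lemma \ref{lem:cover}, property \eqref{eq:box} now follows by induction. Indeed, if $|c_j^m|\le R$ for $j<n$, then $\rR_n^m\le C\varepsilon\le1$ as above. By \eqref{eq:regret}, this gives $|c_n^m|^2\le L(1+L)\le R^2$. \qed

\section{Proof of Theorem \ref{thm:zero}}\label{sec:zero}

The idea is as follows. At step $n$, a given coordinate still moves only with probability $e^{-\Omega(n)}$, while selection has had about $N^n$ choices. So selection can keep only $O(\log N)$ extra coordinates moving between steps $n$ and $2n$. There are $O(\log T)$ such windows.

We prove the conclusion with $C\varepsilon D$ in place of $\varepsilon D$, which is equivalent.

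\smallskip
\underline{\it Prescribed leaders.} For a deterministic sequence $I=(i_0,i_1,\dots)$ in $[N]$, run \eqref{eq:cbo} with the given initial data and noise, but with consensus point $c_n^I:=X_n^{i_n}$. Then $c_n^I$ depends on $I$ only through $i_0,\dots,i_n$. Every particle $X_n^i$ of the true run equals $c_n^I$ for some $I$: take the true leaders up to step $n-1$, followed by $i_n=i$. So it suffices to bound $|c_n^I-x^*|$ for all $I$ simultaneously.

For fixed $I$, the $D$ coordinate processes are independent and centered. For $i\ne j$,
\begin{align}\label{eq:pair}
\EE_n(X_{n+1,k}^i-X_{n+1,k}^j)^2=b^2(X_{n,k}^i-X_{n,k}^j)^2+s^2(X_{n,k}^i-c_{n,k})^2+s^2(X_{n,k}^j-c_{n,k})^2.
\end{align}
Here $c_n=c_n^I$ is a particle with a deterministic index, so $\max_{i,j}\EE(X_{n,k}^i-X_{n,k}^j)^2\le2v\vartheta^n$. The leader does not move during its step, so $c_{n+1}^I-c_n^I$ is a difference of two particles at step $n+1$. Hence
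\begin{align}\label{eq:incr}
\EE(c_{n+1,k}^I-c_{n,k}^I)^2\le2v\vartheta^n,\qquad\EE c_{n,k}^I=0,\qquad\EE(c_{n,k}^I)^2\le C.
\end{align}

\smallskip
\underline{\it Late steps.} Call coordinate $k$ \emph{active for} $(I,n)$ if $|c_{j+1,k}^I-c_{j,k}^I|>\vartheta^{j/4}$ for some $n\le j<2n$. By \eqref{eq:incr}, this has probability at most $C_1\vartheta^{n/2}$, independently over $k$. Choose $n_0=n_0(\varepsilon)\ge1$ such that
\begin{align*}
\sum_{j\ge n_0}\vartheta^{j/4}\le\varepsilon^2,\qquad eC_1\vartheta^{n/4}\le\vartheta^{n/8}\quad\text{for }n\ge n_0.
\end{align*}
Put $r_n:=D\vartheta^{n/4}+\varepsilon^2D/\log T$. By Chernoff's bound, for $n\ge n_0$ the probability of at least $r_n$ active coordinates is at most
\begin{align*}
\Big(\frac{eC_1D\vartheta^{n/2}}{r_n}\Big)^{r_n}\le\vartheta^{nr_n/8}.
\end{align*}
Only $N^{2n+1}\le N^{3n}$ initial segments of $I$ matter. Since $\log N\le\kappa D/\log T$, the probability that this happens for some $I$ and some $n\ge n_0$ is at most
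\begin{align*}
\sum_{n\ge1}\exp\Big(-n\Big(\frac{\varepsilon^2}8\log\frac1\vartheta-3\kappa\Big)\frac D{\log T}\Big).
\end{align*}
We have $D/\log T\ge(\log2)/\kappa$, so the sum is below $\varepsilon/2$ for small $\kappa$.

Work outside this event. At most $3\log T$ of the numbers $n_0,2n_0,4n_0,\dots$ lie below $T$. So for every $I$, at most $4\varepsilon^2D$ coordinates are active for one of them. Every other coordinate satisfies
\begin{align}\label{eq:frozen}
|c_{n,k}^I-c_{n_0,k}^I|\le\varepsilon^2\qquad\text{for }n_0\le n\le T.
\end{align}

\smallskip
\underline{\it Early steps.} Let $\varphi$ be the projection of $\RR$ onto $[-1/\varepsilon,1/\varepsilon]$, and let $\Phi(x):=\sum_kx_k^*\varphi(x_k)$. By \eqref{eq:incr} we have $|\EE\varphi(c_{n,k}^I)|\le C\varepsilon$. Hoeffding's inequality gives
\begin{align*}
\PP\big(\Phi(c_n^I)\ge(C+1)\varepsilon D\big)\le e^{-\varepsilon^4D/2}.
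\end{align*}
For $n\le n_0$ there are at most $(n_0+1)N^{n_0+1}$ such events. Since $\log N\le\kappa D/\log2$ and $D\ge(\log2)^2/\kappa$, their union has probability below $\varepsilon/2$ for small $\kappa$.

\smallskip
\underline{\it Conclusion.} Work outside both exceptional events. After step $n_0$, each active coordinate changes $\Phi$ by at most $2/\varepsilon$, and the others are controlled by \eqref{eq:frozen}. Thus $\Phi(c_n^I)\le C\varepsilon D$ for all $I$ and all $n\le T$. Finally, since $\varphi(x_k^*)=x_k^*$, every $x\in\RR^D$ satisfies
\begin{align*}
|x-x^*|^2\ge\sum_k(\varphi(x_k)-x_k^*)^2\ge|x^*|^2-2\Phi(x).
\end{align*}
This completes the proof. \qed

\section{Proof of Theorem \ref{thm:horizon}}\label{sec:horizon}

Put $G_n:=\EE\ip{\gamma_n}{|x-z_n|^2}$, so that $\EE|e_n|^2\le G_n$. We have $z_T=\lambda h\sum_{n<T}e_n$. Apply Lemma \ref{lem:select} with the weights of $\gamma_n$, and also with uniform weights at step $T$. This gives
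\begin{align}\label{eq:speed}
\EE|x^*\cdot Z|\le C\sqrt{\log(2N)}\,\Big(\sqrt{B_T+G_T}+\lambda h\sum_{n<T}\sqrt{B_n+G_n}\Big).
\end{align}

\smallskip
\underline{\it Part (i).} Let $W_n:=\ip{\rho_n}{|x|^2}$. Lemma \ref{lem:gibbs} and the growth of $f$ give $|c_n|^2\le\ip{\gamma_n}{|x|^2}\le C(W_n+D)$. By convexity,
\begin{align*}
\EE_nW_{n+1}\le bW_n+\lambda h|c_n|^2+2\sigma^2h(W_n+|c_n|^2)\le(1+Ch)W_n+ChD.
\end{align*}
Hence $\EE\ip{\gamma_n}{|x|^2}\le Ce^{Chn}D$. The point $z_n$ is a deterministic convex combination of $0,c_0,\dots,c_{n-1}$, and $\vartheta\le1+2\sigma^2h$. Therefore $B_n+G_n\le Ce^{Chn}D$, with $C$ independent of $h$. Insert this in \eqref{eq:speed}.

\smallskip
\underline{\it Part (ii).} Now let
\begin{align*}
W_n:=\ip{\rho_n}{|x-x^*|^2},\qquad A_n:=\ip{\rho_n}{|x-c_n|^2},\qquad\Gamma_n:=\ip{\gamma_n}{|x-c_n|^2}.
\end{align*}
By Lemma \ref{lem:gibbs}, $|c_n-x^*|^2+\Gamma_n=\ip{\gamma_n}{|x-x^*|^2}\le W_n+\omega D$. Therefore
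\begin{align*}
\EE_nW_{n+1}&=bW_n+(1-b)|c_n-x^*|^2-\big(b(1-b)-s^2\big)A_n\\
&\le W_n+\omega D-(1-b)\Gamma_n-\big(b(1-b)-s^2\big)A_n.
\end{align*}
Summing and using \eqref{eq:S}, we get $\sum_{n\le T}\EE[A_n+\Gamma_n]\le C(1+\omega T)D$.

Let $A_n':=\ip{\rho_n}{|x-z_n|^2}$. By \eqref{eq:Y}, $\EE A_{n+1}'=b^2\EE A_n'+s^2\EE A_n$, so $\sum_{n\le T}\EE A_n'$ obeys the same bound. Moreover, $|e_n|^2\le2A_n+2A_n'$ and $G_n=\EE[\Gamma_n+|e_n|^2]$. Since $\vartheta<1$, it follows that
\begin{align*}
\sum_{n\le T}(B_n+G_n)\le C(1+\omega T)D.
\end{align*}
Apply the Cauchy--Schwarz inequality in \eqref{eq:speed}. \qed

\begin{remark}\label{rem:mf}
In the setting of \cite{HW}, take anisotropic noise, standard Gaussian initial data and $\rE_m(x;y)=|x-u|^2+|y|^2$, where $u=(1,\dots,1)\in\RR^d$. Fix $\lambda,\sigma$, a finite $\alpha$ and a time horizon. Each player's particles then form a single swarm in dimension $d$.

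The coefficients are locally Lipschitz with linear growth \cite[Section 3]{HW}, so the Euler scheme converges in mean square as $h\to0$ \cite{HMS}. Part (i) and exchangeability give $|\EE[u\cdot X_t^{m,i}]|\le C\sqrt{d\log(2N)}$ in continuous time.

By uniqueness, the mean-field process consists of $d$ independent copies of the one-dimensional one. Thus $\EE[u\cdot\overline X{}_t^{m,i}]=d\,\mu(t)$, where $\mu$ does not depend on $d$, $\mu(0)=0$ and $\mu'(0)=2\lambda\alpha/(1+2\alpha)>0$. For a small fixed $t$,
\begin{align*}
\EE|X_t^{m,i}-\overline X{}_t^{m,i}|\ge\mu(t)\sqrt d-C\sqrt{\log(2N)}.
\end{align*}
For a small $\kappa>0$ and large $d$, the right side exceeds $1$ whenever $N\le e^{\kappa d}$. An estimate of the form $C_dN^{-\gamma}$, with fixed $\gamma>0$, therefore requires $C_d$ to be exponentially large in $d$.
\end{remark}

\section{Proof of Theorem \ref{thm:any}}\label{sec:any}

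\subsection{Anisotropic noise}

The weights can no longer be enumerated. Instead we give each coordinate a geometrically decaying envelope, and bound the total rate at which the envelopes can be pushed up.

Choose $q$ with $\max(2,2\beta)<q<q_*$, and put
\begin{align*}
\delta:=\frac{1-2\beta/q}{10},\qquad\Lambda:=D^{2\delta},\qquad T:=\lfloor\exp(D^\delta)\rfloor.
\end{align*}
Then $N^{2/q}\le D^{1-10\delta}$. We may assume that $D$ is large. Call an event \emph{likely} if its complement has probability at most $CD^{-\delta}$.

For $p\ge2$, a sum of $D$ independent centered variables with bounded $p$-th moments has $p$-th moment at most $CD^{p/2}$, by the Marcinkiewicz--Zygmund inequality. Apply this to $|X_0^i|^2-vD$ with $p=q$, and to $x^*\cdot X_0^i$ with $p=2q$. Since $ND^{-q/2}\le D^{-\delta}$, it is likely that
\begin{align}\label{eq:init}
\max_i|X_0^i|^2\le(v+1)D,\qquad\max_i|x^*\cdot X_0^i|\le D^{3/4}.
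\end{align}

\smallskip
\underline{\it Envelopes.} Let $U_{n,k}:=(\sum_i|Y_{n,k}^i|^q)^{2/q}$. For a standard Gaussian $\xi$, hypercontractivity \cite{Nel} gives $\|b+s\xi\|_{L^q}^2\le b^2+(q-1)s^2<1$. Fix $r<1$ larger than both this number and $\vartheta$. By \eqref{eq:Y} and the inequalities of Jensen and Minkowski,
\begin{align}\label{eq:U}
\EE_nU_{n+1,k}\le\Big(\|b+s\xi\|_{L^q}\sqrt{U_{n,k}}+CN^{1/q}|e_{n,k}|\Big)^2\le rU_{n,k}+CN^{2/q}e_{n,k}^2.
\end{align}
Define
\begin{align*}
H_{0,k}:=\max(D,U_{0,k}),\qquad H_{n+1,k}:=\max(rH_{n,k},U_{n+1,k}),\qquad\|x\|_n^2:=\sum_k\frac{x_k^2}{H_{n,k}}.
\end{align*}
Write $X_n^0:=z_n$, and let $\Delta_n:=\max_{0\le i,j\le N}\|X_n^i-X_n^j\|_n^2$. Because $c_n\in\mathcal K_n$, we have $\|X_n^i-c_n\|_n^2\le\Delta_n$ for $0\le i\le N$. In particular, $\|e_n\|_n^2\le\Delta_n$.

\smallskip
\underline{\it The normalized diameter stays small.} Since $(X_{n+1,k}^i-X_{n+1,k}^j)^2\le4U_{n+1,k}$,
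\begin{align*}
\|X_{n+1}^i-X_{n+1}^j\|_{n+1}^2\le\sum_k\min\Big(4,\frac{(X_{n+1,k}^i-X_{n+1,k}^j)^2}{rH_{n,k}}\Big).
\end{align*}
Given $\rF_n$, the summands are independent and lie in $[0,4]$. Identity \eqref{eq:pair} holds for any adapted $c_n$, with the noise term omitted for the index $0$. So the conditional means add up to at most $(\vartheta/r)\Delta_n$, where $\vartheta/r<1$. If $\Delta_n\le\Lambda$, Chernoff's bound shows that $\Delta_{n+1}>\Lambda$ has conditional probability at most $(N+1)^2e^{-\Lambda/C}$.

Let $\tau$ be the first $n$ with $\Delta_n>\Lambda$. By \eqref{eq:init} we have $\Delta_0\le C$, and $\log(NT)=o(\Lambda)$. Hence $\{\tau>T\}$ is likely.

\smallskip
\underline{\it Few envelopes are pushed far.} Put $K_{0,k}:=\log^+(U_{0,k}/D)$ and $K_{n+1,k}:=\log^+(U_{n+1,k}/(rH_{n,k}))$. Then
\begin{align*}
H_{n,k}=Dr^n\exp(K_{0,k}+\dots+K_{n,k}).
\end{align*}
The inequality $\log^+x+\min(1,x)\le x$ and \eqref{eq:U} give
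\begin{align*}
K_{0,k}+\frac{U_{0,k}}{H_{0,k}}\le\frac{U_{0,k}}D,\qquad
\EE_n\Big[K_{n+1,k}+\frac{U_{n+1,k}}{H_{n+1,k}}\Big]\le\frac{U_{n,k}}{H_{n,k}}+CN^{2/q}\frac{e_{n,k}^2}{H_{n,k}}.
\end{align*}
Multiply the second inequality by $\mathbf 1_{\{n<\tau\}}/(n+2)$, take expectations, and sum over $k$ and $n<T$. The weights decrease in $n$, so the terms $U/H$ telescope with the right sign. Since $\EE U_{0,k}\le CN^{2/q}$, we obtain
\begin{align}\label{eq:push}
\EE\sum_k\sum_{n\le T\wedge\tau}\frac{K_{n,k}}{n+1}\le CN^{2/q}\Lambda\log(T+2)\le CD^{1-7\delta}.
\end{align}

Let $S_n$ be the set of coordinates $k$ such that $K_{0,k}+\dots+K_{j,k}\le\frac{j+1}2\log\frac1r$ for all $j\le n$. These sets are adapted and decreasing. Write $S:=S_T$. On $\{\tau>T\}$, each $k\notin S$ contributes at least $\frac12\log\frac1r$ to the sum in \eqref{eq:push}. For $k\in S_n$ we have $H_{n,k}\le CDr^{n/2}$. So it is likely that
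\begin{align}\label{eq:good}
D-|S|\le D^{1-6\delta},\qquad\sum_{k\in S_n}(X_{n,k}^i-c_{n,k})^2\le C\Lambda Dr^{n/2}\quad\text{for all $i$ and }n\le T.
\end{align}

\smallskip
\underline{\it No progress on $S$.} By conditional Gaussian tail bounds, it is likely that for all $i,k$ and $n\le T$,
\begin{align*}
|\xi_{n,k}^i|\le\sqrt\Lambda,\qquad\Big|\sum_{k\in S_n}x_k^*(X_{n,k}^i-c_{n,k})\xi_{n,k}^i\Big|^2\le\Lambda\sum_{k\in S_n}(X_{n,k}^i-c_{n,k})^2.
\end{align*}
Remove the coordinates in $S_n\setminus S$ by the Cauchy--Schwarz inequality. With \eqref{eq:good}, this gives
\begin{align*}
\Big|\sum_{k\in S}x_k^*(X_{n,k}^i-c_{n,k})\xi_{n,k}^i\Big|\le C\Lambda\sqrt D\,\big(1+D^{1/2-3\delta}\big)r^{n/4}\le CD^{1-\delta}r^{n/4}.
\end{align*}
Let $\Psi(x):=\sum_{k\in S}x_k^*x_k$ and $y_n:=\max_i|\Psi(Y_n^i)|$. By \eqref{eq:init}, \eqref{eq:good} and \eqref{eq:Y},
\begin{align*}
y_0\le CD^{1-\delta},\qquad y_{n+1}\le by_n+CD^{1-\delta}r^{n/4}.
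\end{align*}
Hence $\sum_{n\le T}y_n\le CD^{1-\delta}$. By \eqref{eq:z}, $|\Psi(z_n)|\le\sum_{j<n}y_j$. Thus $|\Psi|\le CD^{1-\delta}$ on $\mathcal K_n$ for all $n\le T$. Every $x\in\mathcal K_n$ then satisfies
\begin{align*}
|x-x^*|^2\ge\sum_{k\in S}(x_k^*)^2-2\Psi(x)\ge|x^*|^2-CD^{1-\delta}.
\end{align*}
This proves (i).

\subsection{Isotropic noise}

We may assume that $x^*\ne0$. Since $|x^*|\le\sqrt D$, we may also assume that $\log N\le\kappa D$ for a small constant $\kappa$.

Let $\Delta_n$ now be the Euclidean diameter of $\mathcal K_n$. Given $\rF_n$, the vector $X_{n+1}^i-X_{n+1}^j$ is Gaussian, with second moment at most $\vartheta\Delta_n^2$ and covariance at most $2s^2\Delta_n^2/D$ times the identity. Gaussian concentration for its norm, applied to all pairs, gives
\begin{align*}
\EE_n\Delta_{n+1}\le\Big(\sqrt\vartheta+s\sqrt{8(\log N)/D}\Big)\Delta_n\le r\Delta_n,
\end{align*}
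with $r<1$ if $\kappa$ is small. In the same way, $\EE\Delta_0\le C\sqrt D$.

Let $u:=x^*/|x^*|$ and $y_n:=\max_i|u\cdot Y_n^i|$, with $Y_n^i$ as in \eqref{eq:z}. Then $\EE y_0\le C\sqrt{\log(2N)}$, and
\begin{align*}
\EE y_{n+1}\le b\,\EE y_n+sD^{-1/2}\sqrt{2\log(2N)}\ \EE\Delta_n\le b\,\EE y_n+Cr^n\sqrt{\log(2N)}.
\end{align*}
So $\EE\sum_ny_n\le C\sqrt{\log(2N)}$. Every $x\in\mathcal K_n$ satisfies $|x^*|-|x-x^*|\le u\cdot x\le\sum_{j\le n}y_j$, which proves (ii). \qed

\section{Proof of Corollary \ref{cor:sep}}\label{sec:cor}

The difference $f(x)-|x-x^*|^2$ has oscillation at most $2(A+B)D$. As a function of one coordinate, it has bounded oscillation and bounded derivative, uniformly in the other coordinates and in $D$. So the coordinate game satisfies \ref{A1} and \ref{A2} with $J=0$.

To check \ref{A3}, translate $x^*$ to the origin and use $\cos t'-\cos(t-t')\ge-|t||t'|-t^2/2$. This gives
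\begin{align*}
\sum_k\big[f(x_k;y_{-k})-f(0;y_{-k})\big]\ge(1-B)|x|^2-2B|x||y|.
\end{align*}
Since $2B<1-B$, Lemma \ref{lem:examples}(i) applies. For small $h$, both \eqref{eq:S} and the hypotheses of Theorem \ref{thm:game} hold. That theorem with $\varepsilon=\frac18$, together with Markov's inequality, proves (i).

For (ii), Theorem \ref{thm:zero} with $\varepsilon=\frac14$ shows that success requires $\log N\log T>\kappa D$. Hence $\log(NT)\ge2\sqrt{\kappa D}$.

For (iii), success implies $\EE|x^*\cdot c_T|\ge D/4$. Theorem \ref{thm:horizon}(ii) then gives $T^2\log N\ge\kappa D$, after decreasing $\kappa$. Choose $\beta>0$ with $\beta'-\frac12<\beta<q_*/2$. By Theorem \ref{thm:any}(i), either $T>\exp(D^\delta)$ or $N>D^\beta$. In the second case $NT\ge N\sqrt{\kappa D/\log N}$. In both cases $NT\ge D^{\beta'}$ for large $D$.

For (iv), success makes the expectation in Theorem \ref{thm:any}(ii) at least $\sqrt D/4$. \qed

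\end{document}
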